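# Event-Triggered Probing and the Optimal Motion Gain of Noise-Free Source Seeking

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper determines how much a vehicle must move to follow a source of which it measures only the signal strength. The measurement is noise-free. The unknown field is twice continuously differentiable, has a nondegenerate peak of unknown height as its only critical point, and translates with the source, whose speed has an unknown bound. Performance is measured by the motion gain, the worst-case $L^q$ gain from the velocity of the source to that of the vehicle, with $1\le q<\infty$. Turning is not charged. We prove that the optimal motion gain of deterministic, asymptotically tracking controllers is independent of the field and equals a $q$-summing norm. In the worst case, the vehicle travels $\pi/2$ times as far as the source in the plane and spends $d$ times its energy in dimension $d$. A unicycle attains the planar optimum with an event-triggered law that converges globally and exponentially, at the price of unbounded inputs and update rates. A second law gives practical tracking under a known speed bound, with bounded inputs, a uniform dwell time and a distance gain arbitrarily close to $\pi/2$. Finally, for a fully actuated vehicle and a source path fixed in advance, randomly timed probing lowers the Euclidean gain to $1$.

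**INDEX TERMS** Source seeking, event-triggered control, extremum seeking, fundamental limitations.

## I. INTRODUCTION

Autonomous vehicles have limited communication and propulsion resources. Event-triggered control saves the former by updating the input only when the measurements call for it [1]. It has been combined with extremum seeking [2] in [3].

Source seeking applies extremum seeking to a vehicle that has no position sensor and must find the maximum of a scalar field. For the unicycle, one may tune the forward velocity [4] or the angular velocity [5]. Rodrigues, Oliveira and Krstić [6] made the first design event-triggered. They proved local practical convergence to a fixed source in a quadratic field, with a dwell time independent of the probing frequency.

As [6] points out, its savings concern the correction signal, while the probing motion continues unchanged. That motion is expensive. In the mobile-source simulation of [6], the dither has a mean speed of $20/\pi\approx6.4$ m/s, whereas the source never exceeds $0.07$ m/s. This raises the question of how much of the motion is unavoidable, and whether triggering the probing itself can reach that minimum.

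Several lines of work are related to this question. Moving sources are tracked practically by sliding-mode steering in [7]. Exact tracking of moving optima of convex maps is obtained in [8] with growing gains and frequencies, and the scans around a fixed source are shortened in [9]. These results do not identify the least possible effort. Movement costs are central in convex body chasing [10], [11], where the sets to be reached are revealed to the algorithm. Worst-case gains under model uncertainty are the subject of minimax adaptive control [12], which treats linear plants with measured state.

Here the least worst-case effort is found exactly, for noise-free measurements of a smooth single-peak field that translates with the source.

- Theorem 1 gives a lower bound $\gamma_q$ on the motion gain of every deterministic tracking controller that does not know the height of the peak.
- Theorem 2 matches this bound with an event-triggered nonholonomic law that knows neither the field nor the speed of the source.
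- Theorem 3 approaches the planar distance gain $\pi/2$ with bounded inputs and a uniform dwell time. Its tracking guarantee is practical and needs a known speed bound.
- Theorem 4 shows that the loss is due to predictability. Against a source path fixed in advance, a fully actuated vehicle with random probing times has the gain of one that is told the source position.

To the best of our knowledge, neither the constant $\gamma_q$ nor this gap between deterministic and random probing was known in source seeking.

Several ingredients are borrowed. A ramp reference combined with a periodic switching function comes from sliding-mode extremum seeking [13], [14]. Reversal upon a signal decrease is used in hybrid source seeking [15]. Random probing of a unicycle appears in [16], and its ability to overcome disturbances independent of the probes appears in [17]. The step in Section VI is a linearized catching-up step [18]. The constant $\gamma_q$ is known in Banach space theory [19], [20]. The new elements are the indistinguishability argument of Section III and the rule that turns the heading in proportion to the effort spent.

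*Notation:* $\|\cdot\|$ is the Euclidean norm, $e_1,\dots,e_d$ is the standard basis, and $s_\pm:=\max\{\pm s,0\}$. The letters $c$ and $C$ denote positive constants whose values may change between lines.

## II. PROBLEM FORMULATION

### A. Mobile Robots

Fix $d\ge2$, $q\in[1,\infty)$ and two norms $\|\cdot\|_{\rm V}$ and $\|\cdot\|_{\rm S}$ on $\mathbb R^d$, which price the velocities of the vehicle and of the source. Their dual norms are $\|\cdot\|_{{\rm V}*}$ and $\|\cdot\|_{{\rm S}*}$. The vehicle obeys $\dot p=u$, with $u$ locally bounded. It is *fully actuated* if $u$ is free, and *nonholonomic* if

$$u=vL(\theta),\qquad \dot\theta=\omega, \tag{1}$$

with scalar inputs $v$ and $\omega$. The heading curve $L$ is Lipschitz and $2\pi$-periodic, its values span $\mathbb R^d$, and $\|L\|_{\rm V}\equiv1$. The *unicycle* is the case $d=2$, with both norms Euclidean and $L=[\cos\theta,\ \sin\theta]^\top$.

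### B. Source Signal Modeling

The source follows a path $p^*(t)$ with velocity $w=\dot p^*$. The vehicle measures only

$$y(t)=f(z(t)),\qquad z:=p-p^*. \tag{2}$$

**Assumption 1.** The field $f$ is $C^2$ and tends to $-\infty$ at infinity. Its only critical point is the origin, where its Hessian is negative definite. We write $f^*:=f(0)$.

**Assumption 2.** Each source path is Lipschitz, so that $\|w\|\le W$ for some $W$ depending on the path.

Concavity is not required. On every ball about the origin, $\nabla f$ is Lipschitz and

$$c\|z\|^2\le f^*-f(z)\le C\|z\|^2,\qquad c\|z\|\le\|\nabla f(z)\|\le C\|z\|. \tag{3}$$

### C. Motion Gain

A *deterministic controller* generates the motion causally from $y$, with unique closed-loop solutions. Thus, if one run produces $(y,p)$ on $[0,T]$, then the same $p$ results on $[0,T]$ for every field and source path satisfying $f(p-p^*)=y$ there.

Write $\|u\|_{q,I}:=(\int_I\|u\|_{\rm V}^q)^{1/q}$ and $\|w\|_{q,I}:=(\int_I\|w\|_{\rm S}^q)^{1/q}$, and likewise for scalar signals. The $q$-th powers of these quantities are called *efforts*. Effort means distance for $q=1$ and energy for $q=2$.

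**Definition 1 (Motion gain).** The motion gain $\Gamma(Z)$ of a controller in the field $f$, on a set $Z$ of initial errors, is the infimum of the numbers $\gamma\ge0$ for which there is $\beta<\infty$ such that

$$\|u\|_{q,[0,T]}\le\gamma\|w\|_{q,[0,T]}+\beta \tag{4}$$

for all $T$ and all source paths with $z(0)\in Z$.

A controller with a persistent dither has infinite motion gain, since it keeps moving when $w\equiv0$.

### D. The Optimal Constant

For a probability measure $\mu$ on the sphere $\|h\|_{\rm V}=1$, define

$$\gamma(\mu):=\Big(\min_{\|g\|_{{\rm S}*}=1}\int|g^\top h|^q\,d\mu(h)\Big)^{-1/q},\qquad \gamma_q:=\inf_\mu\gamma(\mu). \tag{5}$$

By Pietsch's domination theorem [19, Ch. 2], $\gamma_q$ is the $q$-summing norm of the identity from $(\mathbb R^d,\|\cdot\|_{{\rm V}*})$ to $(\mathbb R^d,\|\cdot\|_{{\rm S}*})$. The proofs use only (5). The operator norm of this identity is

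$$\gamma_\infty:=\max_{h\ne0}\|h\|_{\rm V}/\|h\|_{\rm S}.$$

For a heading curve, let $\gamma_L:=\gamma(\mu_L)<\infty$, where $\mu_L$ is the law of $L(\theta)$ for uniform $\theta$. Parts (a) and (b) of the next lemma are classical [19], [20].

**Lemma 1 (Values of the constant).**

(a) For Euclidean norms, $\gamma_q=(\mathbb E|h_1|^q)^{-1/q}$, with $h$ uniform on the sphere. Hence $\gamma_1=\pi/2$ for $d=2$, $\gamma_1=2$ for $d=3$, and $\gamma_2=\sqrt d$. For the unicycle, $\gamma_L=\gamma_q$.

(b) If $\|h\|_{\rm V}^2=h^\top Q_{\rm V}h$ and $\|h\|_{\rm S}^2=h^\top Q_{\rm S}h$, then $\gamma_2^2=\operatorname{tr}(Q_{\rm V}Q_{\rm S}^{-1})$, whereas $\gamma_\infty^2=\lambda_{\max}(Q_{\rm V}Q_{\rm S}^{-1})$.

(c) For any two norms, $\inf_L\gamma_L=\gamma_q$.

*Proof.* (a) For every $\mu$, the average of the integral in (5) over uniform unit vectors $g$ is $\mathbb E|h_1|^q$. The minimum is at most this average, with equality for uniform $\mu$.

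(b) The matrix $X=\int hh^\top d\mu$ ranges over all $X\ge0$ with $\operatorname{tr}(Q_{\rm V}X)=1$. The inequality $\gamma(\mu)\le\gamma$ means $\gamma^2X\ge Q_{\rm S}^{-1}$. This is feasible exactly when $\gamma^2\ge\operatorname{tr}(Q_{\rm V}Q_{\rm S}^{-1})$. The formula for $\gamma_\infty$ is a Rayleigh quotient.

(c) The minimum in (5) is weakly continuous in $\mu$. Approximate $\mu$ by finitely many atoms. Let $L$ rest at each atom for a time proportional to its mass and pass quickly between the atoms along the sphere. ∎

## III. LOWER BOUND FOR DETERMINISTIC CONTROLLERS

A vehicle that does not know $f^*$ cannot distinguish a weak source nearby from a stronger one that keeps its distance. The stronger source needs to copy only one component of the vehicle's motion.

**Theorem 1.** Let Assumption 1 hold, fix $\Delta>0$, and let $Z_\Delta:=\{f=f^*-\Delta\}$. There are $C,\eta_0>0$, depending only on $f$, $\Delta$, $q$ and the norms, with the following property for $0<\eta\le\eta_0$.

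Suppose that a deterministic controller, run in the field $f-\Delta$ against the test source $\tilde p^*(t)=p(0)+4\eta\sin(t)e_1$, achieves $\limsup_{t\to\infty}\|p-\tilde p^*\|\le\eta$. Then its motion gain in the field $f$ satisfies

$$\Gamma(Z_\Delta)\ge\big(\gamma_q^{-1}+C\eta\big)^{-1}. \tag{6}$$

In particular, $\Gamma(Z_\Delta)\ge\gamma_q$ if the controller tracks all these test sources asymptotically.

*Proof. Step 1: the test run.* Let $p,u,y$ be the signals of the run against $\tilde p^*$. Then $y\le f^*-\Delta=y(0)$. Choose $t_0$ such that $\|p-\tilde p^*\|\le2\eta$ for $t\ge t_0$. By (3), for $t\ge t_0$,

$$\|p(t)-p(t_0)\|\le12\eta,\qquad |y-f^*+\Delta|\le C\eta^2,\qquad |\dot y|\le C\eta(\|u\|+\eta). \tag{7}$$

The vehicle travels at least $4\eta$ in every period. By Hölder's inequality, for large $T$,

$$U_T:=\|u\|_{q,[t_0,T]}\ge c\eta T^{1/q}. \tag{8}$$

*Step 2: the least used direction.* Fix such a $T$. Let $\mu$ be the distribution of $u/\|u\|_{\rm V}$ under the probability measure $U_T^{-q}\|u\|_{\rm V}^q\,dt$ on $[t_0,T]$. Since $\gamma(\mu)\ge\gamma_q$, there is $g$ with $\|g\|_{{\rm S}*}=1$ and

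$$\|g^\top u\|_{q,[t_0,T]}\le U_T/\gamma_q. \tag{9}$$

Choose $h_0$ with $\|h_0\|_{\rm S}=g^\top h_0=1$. Let $\zeta$ minimize $g^\top z$ on the compact set $\{f\ge f^*-\Delta\}$. Then $\zeta\in Z_\Delta$ and $\nabla f(\zeta)=Gg$, with $c\le G\le C$.

*Step 3: a source in the field $f$ that produces the same signal.* For $s\le f^*-\Delta$, let $\Phi(s)$ solve

$$\Phi'=\nabla f(\Phi)/\|\nabla f(\Phi)\|^2,\qquad \Phi(f^*-\Delta)=\zeta.$$

Then $f(\Phi(s))=s$, and Assumption 1 ensures existence for all such $s$. On $[0,t_0]$, put $p^*=p-\Phi(y)$. This source produces the signal $y$ and has $z(0)=\zeta$. Moreover, $\|w\|_{q,[0,t_0]}\le C'$, with $C'$ independent of $T$ and $g$.

On $[t_0,T]$, put $p^*(t)=p^*(t_0)+\alpha(t)h_0$, where $\alpha(t)$ solves

$$f\big(\Phi(y(t_0))+p(t)-p(t_0)-\alpha h_0\big)=y(t). \tag{10}$$

In a ball of fixed radius about $\zeta$, one has $\nabla f^\top h_0\ge G/2$. By (7), at $\alpha=0$ the argument of $f$ is within $C\eta$ of $\zeta$, and the two sides of (10) differ by at most $C\eta$. For small $\eta_0$, (10) therefore has a unique solution with $|\alpha|\le C\eta$. It is Lipschitz in $t$ and vanishes at $t_0$.

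Differentiating (10), and using $\|\nabla f(z)-Gg\|\le C\eta$ and (7), gives

$$\|w\|_{\rm S}=|\dot\alpha|=\frac{|\nabla f(z)^\top u-\dot y|}{\nabla f(z)^\top h_0}\le|g^\top u|+C\eta(\|u\|+\eta). \tag{11}$$

After time $T$ the source rests, so Assumption 2 holds.

*Step 4: comparison of the efforts.* Against this source, the controller produces the same path $p$ on $[0,T]$. If (4) holds, then (8), (9) and (11) give

$$U_T\le\gamma\big[C'+(\gamma_q^{-1}+C\eta)U_T\big]+\beta.$$

Dividing by $U_T$ and letting $T\to\infty$ proves (6). ∎

**Remark 1 (Scope of the bound).** The controller may know the field up to an additive constant, and it may know its own position. The source in (11) may be about as fast as the vehicle. The theorem therefore does not restrict a gain computed only over sources much slower than the vehicle.

## IV. EVENT-TRIGGERED PROBING

From now on, $\|z(0)\|\le R$. Constants depend only on $f$, $R$, $q$, $L$ and the norms, unless a subscript indicates otherwise. In particular, they do not depend on the source path.

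### A. Reference Signal

The controller operates in stages $[T_k,T_{k+1})$, $k\ge1$, with $T_1=0$. In stage $k$, let $\epsilon=\epsilon_k:=2^{-k}$, and define the reference and the *deficit* by

$$m(t):=y(T_k)-\epsilon+\epsilon(t-T_k),\qquad x(t):=m(t)-y(t). \tag{12}$$

The deficit starts at $-\epsilon$. The stage ends, at the latest, when $x=\epsilon^2$.

For analysis only, call a time *regular* if $m\le f^*-\epsilon^2$. The regular times form an initial part of each stage. Put $r:=\epsilon/\sqrt{f^*-m}$ at regular times and $r:=0$ otherwise.

### B. Tuning Law and Event-Triggering Mechanism

Let

$$N(x):=A\sin(x_+/\lambda),\qquad A:=\epsilon^{-5},\qquad \lambda:=\epsilon^{5q+8}. \tag{13}$$

**Definition 2 (Event-triggered probing law).** In stage $k$, the law has three components.

1. The event times are $t_0=T_k$ and
$$t_{\kappa+1}=\inf\{t>t_\kappa:\ |N(x(t))-N(x(t_\kappa))|\ge\epsilon^3\}.$$
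2. On $[t_\kappa,t_{\kappa+1})$, the inputs of (1) are held at
$$v=N(x(t_\kappa)),\qquad \omega=|v|^q/\epsilon^3. \tag{14}$$
3. The stage is divided into *slots* of length $\epsilon$. It ends when $x=\epsilon^2$, or when the effort spent in the current slot reaches $\epsilon^{1/2}$.

The held speed starts at zero and is always an integer multiple of $\epsilon^3$. Consequently,

$$|v-N(x)|<\epsilon^3,\qquad v\ne0\ \Rightarrow\ vN(x)>0\ \Rightarrow\ x>0. \tag{15}$$

The vehicle thus moves only when the signal is below the reference. By (14), its effort over each full turn is distributed among the directions exactly according to $\mu_L$, whatever the source does.

### C. Auxiliary Results

The first lemma holds for every controller with the stages of Section IV-A.

**Lemma 2 (Properties of the stages).**

(a) One has $y\ge y(0)-2$, so $z$ stays in a fixed ball. Each stage lasts at most $C/\epsilon$, and its irregular part lasts at most $2\epsilon$.

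(b) At regular times, $c\epsilon\le r\le1$. Over all stages together, $\int r^q\le C$.

(c) If $t'$ is regular and $x(t')>0$, then $\|\nabla f(z(t'))\|\ge c\epsilon$. Moreover, $\epsilon/\|\nabla f(z(t'))\|\le Cr(t)$ at all regular times $t$ of the same stage with $|t-t'|\le\epsilon$.

(d) If no stage $k\ge k_0$ ends at a regular time, then $T_k\to\infty$ and $\|z(t)\|\le C_{k_0}2^{-t/2}$.

*Proof.* (a) In stage $k$, one has $y\ge m-\epsilon^2\ge y(T_k)-2\epsilon$, and $\sum\epsilon_k=1$. The bounds on the durations follow from $\dot m=\epsilon$ and $m\le f^*+\epsilon^2$.

(b) The first claim follows from (a). Let $m_k^-$ and $m_k^+$ be the initial and final values of $m$ in stage $k$. Over that stage,

$$\int r\,dt\le2\sqrt{f^*-m_k^-}-2\sqrt{(f^*-m_k^+)_+}.$$

Since $m_{k+1}^-\ge m_k^+-\epsilon_k$, these bounds sum to at most $2\sqrt{f^*-m_1^-}+2\sum\sqrt{\epsilon_k}$. Finally, $r^q\le r$.

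(c) Since $y(t')<m(t')$, (3) gives $\|\nabla f(z(t'))\|\ge c\sqrt{f^*-m(t')}\ge c\epsilon$. In addition,

$$f^*-m(t)\le f^*-m(t')+\epsilon^2\le2(f^*-m(t')).$$

(d) A stage $k\ge k_0$ ends with $m>f^*-\epsilon_k^2$. It therefore lasts at least $1-\epsilon_k\ge1/2$ and ends with $y\ge f^*-2\epsilon_k^2$. Hence each stage $k>k_0$ starts with $y\ge f^*-8\epsilon_k^2$, lasts at most $1+9\epsilon_k$, and satisfies $f^*-y\le C2^{-k}$ throughout. Thus $T_{k+1}\le k+C_{k_0}$, and (3) completes the proof. ∎

Under Definition 2, a stage has at most $C\epsilon^{-2}$ slots. Therefore,

$$\int_{T_k}^{T_{k+1}}|v|^q\le C\epsilon^{-3/2}. \tag{16}$$

The next lemma shows that, up to small terms, the vehicle moves only if the source cancels the component of its motion along the gradient.

**Lemma 3 (Effort balance).** There is $C_1$ such that, with $D:=\|w\|_{\rm S}+C_1r$, the following holds for $\epsilon\le c$. For every source path and every interval $J$ of regular times within one slot,

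$$\int_J|v|^q\le(\gamma_L+C\epsilon^{1/q})^q\int_JD^q+2\pi\epsilon^3. \tag{17}$$

*Proof.* Split $J$ into full turns of $\theta$ and a remainder. By (14), each full turn has effort $a^q:=2\pi\epsilon^3$, and the remainder has less. It suffices to prove $a\le(\gamma_L+C\epsilon^{1/q})\|D\|_{q,I}$ for a full turn $I$. We may assume $\|D\|_{q,I}\le a/\gamma_L$.

*Step 1: freezing the gradient.* By Hölder's inequality, $z$ moves by at most $C\epsilon^{1-1/q}a=C\epsilon^{1+2/q}$ on $I$. Pick $t'\in I$ with $v(t')\ne0$, and write $\nabla f(z(t'))=Gg$, where $G>0$ and $\|g\|_{{\rm S}*}=1$.

By (15) and Lemma 2(c), $G\ge c\epsilon$ and $\epsilon/G\le C_1r$ on $I$, which fixes $C_1$. Hence $\|\nabla f(z)/G-g\|\le C\epsilon^{2/q}$ on $I$. With $b:=g^\top L(\theta)$, the equation $\dot x=\epsilon-\nabla f(z)^\top(vL-w)$ becomes

$$\dot x/G=-bN(x)+E,\qquad |E|\le D+C\epsilon^3+C\epsilon^{2/q}(|v|+\|w\|). \tag{18}$$

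Since $\epsilon^3|I|^{1/q}\le\epsilon a$, it follows that

$$\|v-N\|_{q,I}\le\epsilon a,\qquad \|E\|_{q,I}\le\|D\|_{q,I}+C\epsilon^{1/q}a. \tag{19}$$

*Step 2: a small storage function.* Let $\phi(s):=|s|^{q-1}\operatorname{sgn}s$, with $\phi(0)=0$, and define

$$\Psi(x):=\int_0^x\phi(N(s))\,ds,\qquad \chi(b):=\phi(b)\min\{1,|b|/\epsilon\}.$$

Consecutive lobes of the sine cancel, so $|\Psi|\le\pi\lambda A^{q-1}=\pi\epsilon^{13}$. The function $\chi$ has Lipschitz constant $C/\epsilon$ on the range of $b$, and $b$ has total variation at most $C$ over one turn. Integration by parts gives

$$\Big|\frac1G\int_I\chi(b)\phi(N)\dot x\,dt\Big|=\Big|\frac1G\int_I\chi(b)\,d\Psi(x)\Big|\le C\epsilon^{11}. \tag{20}$$

*Step 3: the balance.* Multiply (18) by $\chi(b)\phi(N)$ and integrate. Using $b\chi(b)\ge|b|^q-\epsilon^q$ and (20),

$$\int_I|bN|^q\le\int_I|\phi(bN)||E|+\epsilon^q\int_I|N|^q+C\epsilon^{11}.$$

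Young's inequality gives $|\phi(bN)||E|\le(1-1/q)|bN|^q+|E|^q/q$. Hence

$$\int_I|bN|^q\le\int_I|E|^q+C\epsilon a^q,$$

and (19) yields $\|bv\|_{q,I}\le\|D\|_{q,I}+C\epsilon^{1/q}a$. On the other hand, (14) and (5) give

$$\int_I|bv|^q\,dt=\epsilon^3\int_0^{2\pi}|g^\top L(\theta)|^q\,d\theta\ge(a/\gamma_L)^q.$$

Thus $(\gamma_L^{-1}-C\epsilon^{1/q})a\le\|D\|_{q,I}$, as required. ∎

The deficit can slip across a lobe of $N$ when the heading becomes tangent to a level set. The last lemma bounds the accumulated slip.

**Lemma 4 (Bound on the deficit).** If $\|w\|\le W$, then $x\le C(1+W)\epsilon^3$ throughout each stage.

*Proof.* Write $\dot x=-Bv+F$, with $B:=\nabla f(z)^\top L(\theta)$ and $|F|\le C(1+W)$. Define

$$K_\pm(x):=\frac\pi A\int_0^x(N(s))_\pm\,ds,\qquad \alpha:=\min\{1,B_+/\epsilon^5\},$$

$$Y:=\alpha K_+(x)+(1-\alpha)K_-(x).$$

Both $K_\pm$ are nondecreasing and equal $x_+$ at the multiples of $2\pi\lambda$. Thus $|K_\pm(x)-x_+|\le2\pi\lambda$, so $x\le Y+2\pi\lambda$. Also, $Y(T_k)=0$.

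If $N>0$, then $v\ge0$ by (15), and $-\alpha Bv\le0$. If $N<0$, then $v\le0$, and $-(1-\alpha)Bv\le\epsilon^5|v|$. Therefore, almost everywhere,

$$\dot Y\le4\pi\lambda\epsilon^{-5}|\dot B|+\pi\epsilon^5\big(|v|+|N||F|\big). \tag{21}$$

By (15), (16) and Lemma 2(a), $\int(|v|+|N|)\le C\epsilon^{-2}$ over the stage. Since $|\dot B|\le C(|v|+W+\epsilon^{-3}|v|^q)$, one also has $\int|\dot B|\le C(1+W)\epsilon^{-5}$. Integrating (21) and using $\lambda\le\epsilon^{13}$ proves the claim. ∎

### D. Convergence and Gain Guarantees

**Theorem 2.** Consider the vehicle (1) with the law of Definition 2, under Assumptions 1 and 2. For every $R$, every $\|z(0)\|\le R$ and every initial heading:

(a) The solution exists for all $t\ge0$, has finitely many events in each bounded interval, and satisfies $y(t)\ge y(0)-2$.

(b) If $\|w\|\le W$, then $\|p(t)-p^*(t)\|\le C_W2^{-t/2}$ for all $t\ge0$.

(c) The motion gain on $\{\|z\|\le R\}$ is at most $\gamma_L$.

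*Proof. Part A (convergence and avoidance of Zeno behavior).* Within a stage, $|\frac d{dt}N(x)|\le C(A/\lambda)(A+W)$. Its events are therefore at least $c\epsilon^3\lambda/(A(A+W))$ apart, and the solution is defined until the stage ends.

For $k\ge k_0(W)$, Lemma 4 gives $x<\epsilon^2$. By Lemma 3, the effort in the regular part of any slot is then at most $C(1+W)^q\epsilon<\epsilon^{1/2}$. No such stage ends at a regular time, so Lemma 2 proves (a) and (b).

*Part B (motion gain).* Fix $\gamma>\gamma_L$ and $T$, and let $S_k:=[T_k,T_{k+1})\cap[0,T]$. Sum (17) over the at most $C\epsilon^{-2}$ slots of stage $k$. The irregular part overlaps at most three slots, so its effort is at most $3\epsilon^{1/2}$. For $k\ge k_1(\gamma)$, independently of the source,

$$\int_{S_k}|v|^q\le\gamma^q\int_{S_k}D^q+C\epsilon_k^{1/2}. \tag{22}$$

The earlier stages are bounded by (16). Summation gives $\int_0^T|v|^q\le\gamma^q\int_0^TD^q+C_\gamma$. Minkowski's inequality and Lemma 2(b) now yield (4). ∎

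**Corollary 1 (Optimal motion gain).** Consider the deterministic controllers that achieve $p-p^*\to0$ for all fields and source paths satisfying Assumptions 1 and 2. In each such field, and on each ball of positive radius about the origin, the infimum of their motion gains is $\gamma_q$. For the unicycle, it is attained by Definition 2.

*Proof.* The ball contains $Z_\Delta$ for small $\Delta$. Apply Theorem 1, Theorem 2 and Lemma 1. ∎

**Remark 2 (Price of exact tracking).** The bounds on the inputs and on the event rate grow with $k$, and the exponents in (13) were chosen to keep the proofs short. Theorem 2 establishes the limit and is not a tuning recommendation.

## V. BOUNDED INPUTS AND UNIFORM DWELL TIME

This section concerns the unicycle with $q=1$. The vehicle moves forward and backward at constant spin, as in [4], [6], but only when an event calls for it.

### A. Event-Triggering Mechanism

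Given a speed bound $W>0$ and an integer $n$, set

$$\rho:=n^{-3},\qquad \bar v:=nW,\qquad \ell:=2\pi\rho/n,\qquad \tau:=\ell/\bar v.$$

A *lap* consists of $n$ arcs, each of duration $\tau$ with $\omega=\bar v/\rho$ and $v=\pm\bar v$, followed by a rest of duration $\tau$. The first arc has $v=\bar v$. An arc is a *fall* if $y$ is lower at its end than at its start. The sign of $v$ is reversed after each fall and kept otherwise.

**Definition 3 (Lap law).**

1. *Search.* Laps are repeated until one fails to raise $y$ by $\rho/n$. The threshold $\bar m$ is then set to the value of $y$ at the start of that lap, minus $n^{-2}$.
2. *Guard.* The vehicle stays parked, with $v=\omega=0$, and runs one lap whenever $y$ comes down to $\bar m$.
3. *Alarm.* The vehicle parks permanently if the last search lap or a guard lap ends with $y\le\bar m$, or if a guard lap has more than $13$ falls.

### B. Convergence and Gain Guarantees

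**Theorem 3.** Let Assumptions 1 and 2 hold, $\|z(0)\|\le R$ and $n\ge n_0(f,R)$. Under Definition 3, with $C$ independent of $n$:

(a) If $\|w\|\le W$, there is no alarm, the search ends in finite time, and $\|p-p^*\|\le C/n$ thereafter.

(b) For every source path, the inputs are bounded and their updates are at least $\tau$ apart. The number of updates in $[0,T]$ is at most $C_n(1+\int_0^T\|w\|)$, and

$$\int_0^T|v|\le\Big(\frac\pi2+\frac Cn\Big)\int_0^T\|w\|+C_n. \tag{23}$$

*Proof.* For every source, there are at most $1+(f^*-y(0))n/\rho$ search laps, and $y(0)-1\le\bar m\le f^*-n^{-2}$. All laps therefore start in a fixed ball.

Write $\nabla f=G\nu$ at the start of a lap, with $G\ge0$ and $\|\nu\|=1$. By (3), $G\ge c/n$ for guard laps. Let $b_j:=\nu^\top L(\theta_j)$, where $\theta_j$ is the heading at the start of arc $j$. A Riemann sum gives

$$\sum_{j=1}^n|b_j|\ge2n/\pi-C. \tag{24}$$

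*Part A (sources with $\|w\|\le W$).* During a lap, $z$ moves by at most $C\rho$. Suppose $G\ge c/n$, and let $\sigma_j$ be the sign of $v$ on arc $j$. The increment of $y$ on that arc is $\ell G(\sigma_jb_j+E_j)$, where, for large $n$,

$$|E_j|\le2\pi/n+W/\bar v+C\rho/G\le8/n.$$

Call arc $j$ *doubtful* if $|b_j|\le8/n$. The headings are $2\pi/n$ apart, so for large $n$ at most six arcs are doubtful.

If arc $j-1$ is not doubtful, the reversal rule gives $\sigma_jb_{j-1}>8/n$, and hence $\sigma_jb_j>0$. If arc $j$ is not doubtful either, it is not a fall. This leaves at most $13$ exceptional arcs, including the first. By (24), the whole lap, with its rest, raises $y$ by at least $\rho G(4-C/n)\ge3\rho G$.

The last search lap must therefore start with $G<1/n$, so $\bar m\ge f^*-C/n^2$ by (3). That lap changes $y$ by at most $C\rho<n^{-2}$ and raises no alarm. By the preceding estimates, no guard lap raises one either. From then on $y\ge\bar m-C\rho$, and (3) proves (a).

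*Part B (arbitrary sources).* Consider the cycle between the starts of two consecutive guard laps. Its lap has at most $13$ falls, and $y=\bar m$ at both ends. We claim that the distance $s$ traveled by the source during the cycle satisfies

$$s\ge\rho(4-C/n). \tag{25}$$

Assume $s\le4\rho$, so that the path of $z$ has length at most $11\rho$. Split the cycle into its $n$ arcs and the remaining parked interval. On piece $j$, let $a_j$, $s_j$ and $\delta_j$ be the increments of $\nu^\top p$, $\nu^\top p^*$ and $y/G$. Then

$$\sum\delta_j=0,\qquad \sum|s_j-(a_j-\delta_j)|\le C\rho^2/G\le C\rho/n.$$

If $\delta_j\ge0$ or $a_j=0$, then $|a_j-\delta_j|\ge|a_j|-\delta_j$. On a fall, the same bound holds with a loss of $2\ell$. Thus

$$s\ge\sum|s_j|\ge\sum|a_j|-26\ell-C\rho/n.$$

On the arcs, $|a_j|\ge\ell(|b_j|-2\pi/n)$, so (24) gives (25).

Each lap has length $2\pi\rho$ and at most $n+1$ updates. All updates are at least $\tau$ apart by construction. Applying (25) to every guard lap except the last proves (b). ∎

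**Remark 3 (Optimality and parking).** By Theorem 1 with $\eta=C/n$, every deterministic controller with the accuracy in (a), in both $f$ and $f-\Delta$, has distance gain at least $\pi/2-O(1/n)$ on $Z_\Delta$. If the source travels a finite distance, (b) shows that both motion and communication stop in finite time.

## VI. RANDOMLY TIMED PROBING

The source of Theorem 1 is adapted to every move of the vehicle. We now take a fully actuated vehicle and a source path chosen independently of the controller's random draws.

### A. Tuning Law

Keep the stages of Section IV-A, and put

$$\tau:=\epsilon^7,\qquad P:=\epsilon^{-15},\qquad M:=\lceil P^q\epsilon^{-3}\rceil.$$

Divide the stage into *cells* $I_1,I_2,\dots$ of length $\tau$, and each cell into $M$ equal parts. One part of each cell, its *probe*, is drawn uniformly and independently. During the probe, the vehicle moves at speed $P$ along $e_1,\dots,e_d$ for equal times. The $d$ difference quotients of $y$ form a gradient estimate $\hat g_j$.

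During the rest of $I_j$, the velocity is held at $u_j$. Let $x_j$ be the deficit at the start of $I_j$. Set $u_j=0$ if $x_j\le0$, which includes $j=1$. Otherwise set

$$u_j:=\frac{x_j}{\tau\|\hat g_{j-1}\|_{{\rm V}*}}\,h(\hat g_{j-1}), \tag{26}$$

where $h(g)$ is a measurable choice with $\|h(g)\|_{\rm V}=1$ and $g^\top h(g)=\|g\|_{{\rm V}*}$. The stage ends when $x=\epsilon^2$. It also ends, without applying $u_j$, if (26) is undefined or $\|u_j\|_{\rm V}^q>\epsilon^{-1/2}$.

### B. Convergence and Gain Guarantees

**Theorem 4.** Let Assumptions 1 and 2 hold and $\|z(0)\|\le R$. For the fully actuated vehicle with this law:

(a) If $\|w\|\le W$, then $\|p(t)-p^*(t)\|\le C_W2^{-t/2}$ for every outcome of the draws.

(b) Let $\gamma>\gamma_\infty$. For every source path fixed in advance, (4) holds for all $T$ with a random $\beta$ satisfying $\mathbb E\beta\le C_\gamma$.

No asymptotically tracking controller achieves (b) with $\gamma<\gamma_\infty$, even if it measures $p^*$.

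*Proof.* Each probe has length at most $\epsilon^3\tau$. The probes of a stage have total effort at most $C\epsilon^2$, and the whole stage has effort at most $C\epsilon^{-3/2}$.

Call a cell *calm* if the source travels at most $\epsilon^3$ during it. Call a probe *clean* if the source travels at most $\epsilon^3P\tau/M$ during it.

*Step 1: one step.* Suppose that $I_{j-1}$ and $I_j$ are calm, that their probes are clean, and that $I_j$ ends at a regular time. We claim that, for $\epsilon\le c$,

$$\|u_{j+1}\|_{\rm V}\le\frac{1+C\epsilon}\tau\int_{I_j}\big(\|w\|_{\rm V}+Cr\big). \tag{27}$$

Assume $x_{j+1}>0$. Let $g$ be the gradient at the end of $I_j$, and let $G:=\|g\|_{{\rm V}*}$. By Lemma 2, $G\ge c\epsilon$ and $\epsilon/G+\epsilon\le Cr$ on $I_j$.

Over the two cells, $z$ moves by at most $C\epsilon^3$. Hence $\nabla f(z)$, $\hat g_{j-1}$ and $\hat g_j$ all lie within $C\epsilon^3\le C\epsilon^2G$ of $g$. Since $\hat g_{j-1}^\top u_j=(x_j)_+/\tau$ and $\|u_j\|_{\rm V}\le\epsilon^{-1/2}$,

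$$\int_{I_j}\nabla f(z)^\top u\ge(x_j)_+-C\epsilon G\tau.$$

Integrating the equation for $\dot x$ then gives

$$x_{j+1}\le\epsilon\tau+C\epsilon G\tau+(1+C\epsilon)G\int_{I_j}\|w\|_{\rm V}.$$

Division by $\tau\|\hat g_j\|_{{\rm V}*}\ge\tau G(1-C\epsilon)$ proves (27).

*Step 2: convergence.* If $\|w\|\le W$ and $k\ge k_0(W)$, then all cells are calm, all probes are clean, and $u_1=u_2=0$. By (27), the velocities proposed at regular times have norm at most $C(1+W)$, so they pass the test.

By (26), each executed cell starts with $x_j\le C\tau\epsilon^{-1/2}$. Hence $x\le C\tau(\epsilon^{-1/2}+W)<\epsilon^2$ throughout the stage. Lemma 2(d) proves (a).

*Step 3: probability of clean probes.* Condition on the history up to $T_k$. Let $T'$ be the first time at which $\int_{T_k}^{T'}\|w\|_{\rm V}^q=\epsilon^{-2}$, capped at $T_k+C/\epsilon$, with the duration bound of Lemma 2(a). The source travels at most $C\epsilon^{-2}$ on $[T_k,T']$.

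If it travels a distance $s_j$ in cell $j$, its expected travel during the probe is $s_j/M$. By Markov's inequality, that probe is unclean with probability at most $s_j/(\epsilon^3P\tau)=\epsilon^5s_j$. Thus the event $\mathcal B_k$ that some cell contained in $[T_k,T']$ has an unclean probe has probability at most $C\epsilon^3$.

*Step 4: effort.* With $S_k$ as in (22), we show that, for $\epsilon\le c$,

$$\int_{S_k}\|u\|_{\rm V}^q\le(1+C\epsilon)^q\int_{S_k}(\|w\|_{\rm V}+Cr)^q+C\epsilon^{1/2}+C\epsilon^{-3/2}\mathbf 1_{\mathcal B_k}. \tag{28}$$

If $\mathcal B_k$ occurs, or if $S_k$ extends beyond $T'$, this follows from the bound on the effort of a stage. Otherwise, apply Jensen's inequality to (27) wherever it is available. The remaining cells are of three kinds:

- the first two cells;
- the two successors of each of the at most $C\epsilon^{-5}$ cells that are not calm;
- the cells that start at irregular times.

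Their effort, together with that of all probes, is at most $C(\epsilon^{-5}\tau+\epsilon)\epsilon^{-1/2}+C\epsilon^2\le C\epsilon^{1/2}$. This proves (28).

The random variable $\sum_k\epsilon_k^{-3/2}\mathbf 1_{\mathcal B_k}$ does not depend on $T$ and has mean at most $C$. Summing (28) as in Theorem 2 and using $\|w\|_{\rm V}\le\gamma_\infty\|w\|_{\rm S}$ proves (b).

Finally, take a constant source velocity with $\|w\|_{\rm S}=1$ and $\|w\|_{\rm V}=\gamma_\infty$. Any tracking vehicle has $\|u\|_{q,[0,T]}\ge(\gamma_\infty-o(1))T^{1/q}$, which proves the last assertion. ∎

## VII. CONCLUSION

For noise-free measurements of a field satisfying Assumption 1 and translating with the source, the optimal motion gain of deterministic source seeking is the $q$-summing norm $\gamma_q$. It does not depend on the curvature or anisotropy of the field. For a fully actuated vehicle and a source path fixed in advance, random probing replaces it with the operator norm $\gamma_\infty$.

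| Worst-case ratio of vehicle effort to source effort | Deterministic | Random probing, fixed source path |
|---|---|---|
| Distance, $d=2$ | $\pi/2$ | $1$ |
| Distance, $d=3$ | $2$ | $1$ |
| Energy, dimension $d$ | $d$ | $1$ |
| Weighted energy | $\operatorname{tr}(Q_{\rm V}Q_{\rm S}^{-1})$ | $\lambda_{\max}(Q_{\rm V}Q_{\rm S}^{-1})$ |

The forward-backward motion with a rotating heading used in [4], [6] is thus optimal among deterministic designs in the plane, once the probing is itself triggered and the heading turns with the effort spent. Measurement noise, a cost on turning, and the optimal gain over sources strictly slower than the vehicle are not covered here.
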